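# Additive Vertical Federated Regression with Arbitrarily Dependent Features: Worst-Case Risk from Local Learning Curves

Claude

*Autonomous unpublished manuscript*

***Abstract*—In vertical federated learning, $K$ clients hold different features of the same $n$ samples, and these features may depend on each other in any way. We ask what the federation can learn, given only how fast each client could learn alone. We answer this for well-specified additive regression with square loss, sub-Gaussian noise, a bounded target and convex, totally bounded local classes. Suppose that client $k$ alone has minimax risk at most $\rho_k(m)$ with $m$ samples, where $\rho_k(m)$ is nonincreasing and $m\rho_k(m)$ is nondecreasing. Then the federation attains expected excess risk $\mathcal O(r^*)$, where $r^*$ is the largest solution of**
$$r=\sum_{k=1}^K\int_1^\infty\min\{\rho_k(ns^2),\,r/s^2\}\,ds .$$
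**The samples may be non-identically distributed if each client knows its own feature distribution. For IID samples on a countable domain, no such knowledge is needed if the curves hold for all distributions. Conversely, for all such curves that stay constant while below $1/m$, some classes obeying them up to an absolute constant force risk $\Omega(\min\{r^*,1\})$. For $\rho_k(m)=m^{-\beta}$, the order of $r^*$ is $Kn^{-\beta}$ if $\beta>1/2$, $K\log(eK)/\sqrt n$ if $\beta=1/2$, and $K^{2-2\beta}n^{-\beta}$ if $\beta<1/2$. The results are statistical, and the learner is not computationally efficient.**

***Index Terms*—Vertical federated learning, non-IID, additive models, excess risk bound, minimax rates.**

## I. Introduction

Federated learning (FL) trains one model from data held by several clients. In horizontal FL the clients hold different samples, and in vertical FL they hold different features of the same samples [2]. A basic question in both cases is how the accuracy of the joint model is determined by quantities that belong to the individual clients.

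Wei, Li, Liu and Wang [1] study this question for horizontal non-IID FL. They bound the excess risk by the fixed point of a weighted local Rademacher complexity, which they estimate through client-side quantities, aiming at rates faster than $n^{-1/2}$. They propose a vertical counterpart as future work.

The vertical problem has a difficulty of its own. Take the simplest fusion rule, $f(\mathbf x)=f_1(\mathbf x^1)+\dots+f_K(\mathbf x^K)$. When the feature blocks are dependent, small errors of different clients can point in the same direction, so that their norms add instead of their squares. Large errors can also cancel, so that an accurate sum says nothing about its terms. No client can detect either effect from its own data.

**Limits of the Standard Tools.** Covering each local class at accuracy $\varepsilon/K$ and multiplying the covering numbers allows any dependence. However, it turns a local rate $n^{-\beta}$ with $\beta<1$ into $K^{2-\beta}n^{-\beta}$, which we show is too large by a power of $K$. Local Rademacher complexity [3] is tied to empirical risk minimization, which can have the wrong rate in $n$ even for one client [4]. Assumptions that keep the blocks nearly orthogonal exclude clients with redundant features.

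In this paper, we take the learning curves of the clients as the input. For well-specified additive regression with convex classes and a bounded target, we determine the best guarantee that these curves imply, up to constants that do not depend on $K$.

**Contributions:**

- We bound the excess risk by the fixed point $r^*$ of an explicit function of the local curves (Theorem 1). The bound allows arbitrary dependence between the blocks and independent, non-identically distributed samples. It has no extra logarithmic factor. The learner uses the marginal distribution of each block, but not their joint distribution.
- For IID samples on a countable domain and curves that hold for all marginals, we obtain the same bound in expectation without knowing any distribution (Theorem 2).
- We prove a matching lower bound for every $K$, every $n$ and every family of curves satisfying a mild nondegeneracy condition (Theorem 3). It is a worst-case statement over the classes with these curves.
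- For polynomial curves, we find a threshold at $n^{-1/2}$ (Corollary 1). Faster rates add over the clients whatever the dependence. The rate $n^{-1/2}$ loses a factor $\log K$ in the worst case, and slower rates lose a power of $K$.

### A. Related Work

**Additive models.** Stone [5] obtained univariate rates for a fixed number of smooth components. Later work treats many components from kernel classes [6], [7]. For trend filtering, Sadhanala and Tibshirani [8] need only weak assumptions when the number of components is fixed, and stronger ones to obtain linear dependence on that number. Ferrere, Gamboa and Loubes [9] study Sobolev-type components under unknown dependent designs. Minimax rates for private vertical linear regression appear in [10]. These results concern particular families of classes.

**Minimax risk and local entropy.** The relation between the two goes back to Le Cam and Birgé; see [11] and its references. Neykov [12] characterizes the minimax risk of every bounded convex set in the Gaussian sequence model, and treats orthogonal sums of a fixed number of sets. We need sums that are not orthogonal, with constants independent of the number of terms. Inequalities for Gaussian functionals of sums and intersections of convex sets are proved in [13], [14], but they concern quantities other than the minimax risk.

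**Entropy of convex hulls.** The closest geometric results are those of Carl, Kyrezi and Pajor [15] and Gao [16]. They show that the entropy of a convex hull changes behavior at entropy exponent $2$, which corresponds to $\beta=1/2$. A sum of $K$ sets lies in $K$ times the convex hull of their union, so [15] already yields the entropy estimate behind the exponent $2-2\beta$ for $\beta<1/2$. What is new here is the two-sided law for general, unequal curves, its localization without logarithms, and its attainment without the joint distribution.

Section II fixes the setting and Section III states the results. Section IV describes the learner, Section V gives examples and Section VI concludes. The proofs are in the Appendix.

## II. Preliminaries and Notations

TABLE I. MAIN NOTATIONS.

| Notation | Interpretation |
|---|---|
| $\mathcal H_k$, $\mathcal H$ | class of client $k$, class of the federation |
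| $P$, $P^k$ | average feature distribution, its $k$-th marginal |
| $R_m(\mathcal H_k,Q)$ | minimax risk of client $k$ alone |
| $\rho_k$ | learning curve of client $k$ |
| $\psi$, $r^*$ | federated rate function, its fixed point |

An input is $\mathbf x=(\mathbf x^1,\dots,\mathbf x^K)\in\mathcal X\subseteq\mathcal X^1\times\dots\times\mathcal X^K$, and client $k$ sees $\mathbf x^k$. Labels lie in $\mathbb R^C$, with Euclidean norm $|\cdot|$. The samples $(\mathbf x_i,y_i)$, $i=1,\dots,n$, are independent, and their distributions may differ. Let $P$ be the average of the distributions of the $\mathbf x_i$, and put $\|f\|^2=\int|f|^2dP$. For a function of $\mathbf x^k$, this norm depends only on $P^k$.

Client $k$ has a class $\mathcal H_k$ of measurable functions $\mathcal X^k\to\mathbb R^C$. We use two assumptions.

**(A1)** Each $\mathcal H_k$ is convex and totally bounded in $L_2(P^k)$. The class $\mathcal H\subseteq\mathcal H_1+\dots+\mathcal H_K$ is convex, and $|f(\mathbf x)|\le B$ for all $f\in\mathcal H$ and $\mathbf x\in\mathcal X$, where $B\ge1$.

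**(A2)** We have $y_i=f^*(\mathbf x_i)+\xi_i$, where $\mathbb E[e^{\langle u,\xi_i\rangle}\mid\mathbf x_i]\le e^{|u|^2/2}$ for all $u\in\mathbb R^C$.

Only the sums in $\mathcal H$ must be bounded by $B$, and their decompositions need not be unique. Assumption (A2) covers standard Gaussian noise and one-hot labels with conditional mean $f^*$. Under (A2), the excess risk of the square loss $\ell_f=|y-f(\mathbf x)|^2$ is
$$P(\ell_f-\ell_{f^*})=\|f-f^*\|^2 .$$

***Definition 1 (Stand-Alone Risk):*** For a distribution $Q$ on $\mathcal X^k$, let
$$R_m(\mathcal H_k,Q)=\inf_{\widehat f}\sup_{f\in\mathcal H_k}\mathbb E\|\widehat f-f\|_{L_2(Q)}^2 .$$
Here $\widehat f$ may depend on $Q$, and it sees $m$ IID pairs with $\mathbf x^k\sim Q$ and $y\sim N(f(\mathbf x^k),I_C)$.

***Definition 2 (Federated Fixed Point):*** A *learning curve* is a function $\rho:[1,\infty)\to(0,\infty)$ such that $\rho(m)$ is nonincreasing and $m\rho(m)$ is nondecreasing. Given learning curves $\rho_1,\dots,\rho_K$, put
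$$\psi(r)=\sum_{k=1}^K\int_1^\infty\min\Big\{\rho_k(ns^2),\frac r{s^2}\Big\}\,ds .\tag{1}$$
The *federated fixed point* $r^*$ is the largest solution of $\psi(r)=r$.

The ratio $\psi(r)/r$ is continuous and nonincreasing, and it tends to $0$ by dominated convergence. It is at least $1$ at $r=\max_k\rho_k(n)$, because $s^2\rho_k(ns^2)\ge\rho_k(n)$. Hence $r^*$ exists, $r^*\ge\max_k\rho_k(n)$, and $\psi(r)\ge r$ for all $r\le r^*$. At $r=r^*$, the $k$-th integral lies between $\rho_k(n)$ and $2\sqrt{\rho_k(n)r^*}$. Therefore
$$\sum_k\rho_k(n)\le r^*\le4\Big(\sum_k\sqrt{\rho_k(n)}\Big)^2.\tag{2}$$
Multiplying all curves by a constant multiplies $r^*$ by the same constant.

## III. Tight Risk Bound

***Theorem 1 (Excess Risk Bound):*** Assume (A1) and (A2) with $f^*\in\mathcal H$. Let $\rho_k$ be learning curves with $R_m(\mathcal H_k,P^k)\le\rho_k(m)$ for all $m\ge n$. Algorithm 1 uses $P$ only through $P^1,\dots,P^K$, and its output $\widehat f\in\mathcal H$ satisfies
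$$\mathbb E\exp\Big(\frac{n\|\widehat f-f^*\|^2}{128B^2}\Big)\le\exp(10^4\,nr^*).\tag{3}$$
Consequently, for an absolute constant $c$, the expected excess risk is at most $cB^2r^*$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$P(\ell_{\widehat f}-\ell_{f^*})\le cB^2\Big(r^*+\frac{\log(1/\delta)}n\Big).$$

**Discussion.** The federation has $n$ samples, yet (1) involves the local risks at larger sample sizes. The reason is that $s$ clients with aligned features can amplify a signal $s$ times. Details that one client could resolve only with $ns^2$ samples then become visible and have to be estimated. The minimum in (1) stops charging a client for further detail once its complexity reaches that of the whole problem.

Because Theorem 1 allows non-identical distributions, it can be applied conditionally on the observed inputs. This removes the need to know the marginals.

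***Theorem 2 (Unknown Distributions):*** Let $\mathcal X$ be countable, and let each $\mathcal H_k$ be convex and bounded at each point. Let $\rho_k$ be learning curves with $R_m(\mathcal H_k,Q)\le\rho_k(m)$ for all $m\ge n$ and all finitely supported $Q$. Fix $B\ge1$.

There is a learner that uses $n$ labeled and $n-1$ unlabeled IID samples and satisfies
$$\mathbb E\|\widehat f-f^*\|^2\le2cB^2r^*$$
under (A2), for every $P$ and every $f^*\in\mathcal H_1+\dots+\mathcal H_K$ with $|f^*|\le B$ almost surely. The predictor $\widehat f$ need not be additive.

Countability serves only to avoid questions of measurability. The next theorem shows that neither bound can be improved as a function of the curves.

***Theorem 3 (Lower Bound):*** Let $K,n\ge1$, and let $\rho_1,\dots,\rho_K$ be learning curves with
$$\rho_k(m)\ge\min\{\rho_k(n),1/m\}\quad\text{for all }m\ge n.\tag{4}$$
There are a finite $\mathcal X$, a distribution $P$ and classes satisfying (A1) with $B=C=1$ such that:

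1. $R_m(\mathcal H_k,Q)\le1500\,\rho_k(m)$ for every $k$, every $m\ge1$ and every $Q$.
2. Given $n$ IID samples with $N(0,1)$ noise, every learner, even one that knows $P$, has
$$\sup_{f^*\in\mathcal H}\mathbb E\|\widehat f-f^*\|^2\ge c'\min\{r^*,1\},$$
where $c'>0$ is an absolute constant.

Condition (4) holds whenever $\rho_k(n)\ge1/n$. It only excludes curves that keep decreasing while they are below the risk of estimating one real parameter.

***Corollary 1 (Threshold at $n^{-1/2}$):*** If $\rho_k(m)=m^{-\beta}$ for all $k$, with $0<\beta\le1$, then, up to constants depending only on $\beta$,
$$r^*\asymp\begin{cases}Kn^{-\beta},&\beta>1/2,\\ K\log(eK)\,n^{-1/2},&\beta=1/2,\\ K^{2-2\beta}n^{-\beta},&\beta<1/2.\end{cases}$$

***Remark 1 (The Price of Dependence):*** If the blocks are independent under $P$ and all local functions have mean zero, the bound of Theorem 1 is attainable with $\sum_k\rho_k(n)$ in place of $r^*$. Thus, for polynomial rates faster than $n^{-1/2}$, arbitrary dependence costs only a constant factor over this bound. At slower rates the cost is unbounded in $K$.

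***Remark 2 (Nonconvex Classes):*** Without any convexity, Theorem 1 holds with $r^*$ replaced by $r^*+\frac1n\sum_k\log|T_{k0}|$, where $T_{k0}$ is the coarsest net of Section IV. Suppose that $\rho_k(m)=m^{-\beta}$ with $\beta<1$ bounds the stand-alone risks for all $m\ge1$, and that each $\mathcal H_k$ has diameter at most $1$ in $L_2(P^k)$. Then the extra term is $\mathcal O_\beta(Kn^{-\beta})$, so the rates of Corollary 1 remain attainable.

***Remark 3 (Proof Ideas):*** We write each local function as a sum of increments at successively finer scales. The $j$-th increment is kept with probability $2^{-j}$ and multiplied by $2^j$. Since the coins are independent, the variances add whatever the dependence between the features. This is a multiscale form of Maurey's empirical method [17], related to [15] and to unbiased multilevel estimation [18].

Cancellation between large components is handled by a counting argument. Moving every client's net halfway toward the target is a map with small fibers, and it halves the error of the sum. This supplies the ratio of prior masses that localized Bayesian and PAC-Bayesian analyses require [19]–[21].

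## IV. Algorithm

### A. Local Multiscale Codes

For $j\ge0$, put
$$a_{kj}=4^j\rho_k(4^jn),\qquad\varepsilon_{kj}^2=32\rho_k(4^jn)=32\cdot4^{-j}a_{kj}.$$
The sequence $a_{kj}$ is nondecreasing in $j$, so $\varepsilon_{k,j-1}\le2\varepsilon_{kj}$. Let $J_k$ be the largest $j\le\lceil\log_2K\rceil$ with $a_{kj}\le r^*$. It exists by (2).

For $0\le j\le J_k$, client $k$ chooses a maximal set $T_{kj}\subseteq\mathcal H_k$ with pairwise distances greater than $\varepsilon_{kj}$. This set is finite, and it covers $\mathcal H_k$ at radius $\varepsilon_{kj}$.

Consider an array $g=(g_{kj})$ with $g_{kj}\in T_{kj}$. A function $f\in\mathcal H$ is a *witness* of $g$ if $f=\sum_kf_k$ for some $f_k\in\mathcal H_k$ with
$$\|f_k-g_{kj}\|\le2\varepsilon_{kj}\quad\text{for all }k\text{ and }0\le j\le J_k.\tag{5}$$
An array with a witness is a *code*, and we fix one witness $f_g$ for each code. The *root* of a code is $(g_{10},\dots,g_{K0})$. There are finitely many codes. Every norm in these definitions is computed from a single marginal.

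### B. Aggregation

Let $b_{kj}$ be independent Bernoulli variables with mean $2^{-j}$. For a code $g$, define
$$W_g=\sum_{k=1}^K\Big(g_{k0}+\sum_{j=1}^{J_k}2^jb_{kj}\,(g_{kj}-g_{k,j-1})\Big).$$
Write $[w]$ for the pointwise projection of $w$ onto the ball of radius $B$ in $\mathbb R^C$. The empirical criterion is
$$\widehat L(g)=\mathbb E_b\sum_{i=1}^n\big|y_i-[W_g](\mathbf x_i)\big|^2 .$$

**Algorithm 1** Multiscale aggregation, with $\eta=1/(8B^2)$.

*Local Coding:*

1. Compute $r^*$ from the $K$ curves.
2. Each client builds $T_{k0},\dots,T_{kJ_k}$ from its own class and marginal.

*Server Aggregating:*

3. For each root $t$, choose a code $\widehat g(t)$ that minimizes $\widehat L$ among the codes with root $t$.
4. Draw a root $\widehat t$ with probability proportional to $\exp(-\eta\widehat L(\widehat g(t)))$.
5. Output the witness $\widehat f=f_{\widehat g(\widehat t)}$.

**Computation and communication.** The algorithm enumerates codes and needs the values of the local nets on the sample. It establishes the statistical limit. We make no claim of efficiency or privacy.

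## V. Examples

Let $C=1$, and let $\mathcal H$ consist of the sums that are bounded by a constant $B$. The joint distribution is arbitrary.

### A. Linear Models

Suppose that $\mathcal H_k$ is convex, is bounded by $1$ and lies in a space of dimension $\vartheta_k\ge1$. Estimating orthonormal coefficients by sample means gives the curve $\rho_k(m)=2\vartheta_k/m$. Then $r^*=2\sum_k\vartheta_k/n$. The general bound thus recovers the parametric rate without a logarithm. This is the vertical counterpart of the rate $K\vartheta/n$ discussed in [1].

### B. Lipschitz Models

Let $\mathcal H_k$ consist of the $1$-Lipschitz functions $[0,1]^d\to[-1,1]$. For every marginal, the stand-alone risk is $\mathcal O_d(m^{-2/(d+2)})$ [22, Theorem 4.3]. Table II shows that all three regimes occur.

TABLE II. UPPER BOUNDS FOR LIPSCHITZ COMPONENTS, UP TO CONSTANTS DEPENDING ON $d$ AND $B$.

| Features per client | Product of covers | Theorem 1 |
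|---|---|---|
| $d=1$ | $K^{4/3}n^{-2/3}$ | $Kn^{-2/3}$ |
| $d=2$ | $K^{3/2}n^{-1/2}$ | $K\log(eK)\,n^{-1/2}$ |
| $d\ge3$ | $K^{\frac{2d+2}{d+2}}n^{-\frac2{d+2}}$ | $K^{\frac{2d}{d+2}}n^{-\frac2{d+2}}$ |

For $d\ge3$ and uniform marginals, each local Rademacher fixed point is at least of order $n^{-1/d}$, as one sees by placing bumps of that height on about $n$ cubes. The sum of these fixed points is therefore at least of order $Kn^{-1/d}$. Our bound is $(Kn^{-1/d})^{2d/(d+2)}$, which is polynomially smaller as $Kn^{-1/d}\to0$.

## VI. Conclusions and Future Work

For well-specified additive regression with convex classes and a bounded target, one fixed-point equation converts the learning curves of the clients into the worst-case minimax risk of the federation. The results leave open whether this rate can be attained with limited computation and communication. They also do not cover misspecified models or trained nonlinear fusion, and a particular collection of classes may be easier than the worst collection with the same curves.

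## Appendix

We use the inequalities of Fano, Pinsker and Kraft, and the fact that the Gaussian maximizes entropy under a second-moment constraint; see [23]. We also use the change-of-measure inequality
$$\mathbb E_\nu F\le\mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu e^F.\tag{6}$$

### Propositions for the Local Codes

***Proposition 1:*** Suppose that $R_m(\mathcal H_k,P^k)\le\rho$, where $\rho>0$, and put $\varepsilon^2=32\rho$. If $M$ elements of $\mathcal H_k$ have pairwise distances greater than $\varepsilon$ and lie in a ball of radius $6\varepsilon$ in $L_2(P^k)$, then $\log M\le2304\,m\rho$.

*Proof:* Assume $M\ge2$. In the experiment of Definition 1, the divergence between $f$ and $f'$ is $m\|f-f'\|^2/2$. Round a nearly minimax estimator to the nearest of the $M$ elements. By Markov's inequality, the optimal average error of testing among them is at most $4\rho/\varepsilon^2=1/8$. The same holds for any two of them.

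The divergence from each element to the center of the ball is at most $18m\varepsilon^2$, and this bounds the mutual information. Fano's inequality gives
$$\log M\le\tfrac87(18m\varepsilon^2+\log2).$$
For two of the elements, the total variation distance is at least $3/4$ and the divergence is at most $72m\varepsilon^2$. Pinsker's inequality gives $m\varepsilon^2\ge1/64$. Hence $\log2\le45m\varepsilon^2$, and $\log M\le72m\varepsilon^2=2304\,m\rho$. ∎

In particular, a ball of radius $6\varepsilon_{kj}$ contains at most $\exp(2304\,na_{kj})$ points of $T_{kj}$.

***Proposition 2:*** Put $V=3456\,r^*$ and $\kappa=9216\,nr^*$.

1. If $f$ is any witness of $g$, then $\mathbb E_b\|[W_g]-f\|^2\le V$.
2. For each root $t$ there is a finitely supported distribution $\mu_t$ on functions, independent of the sample, such that $\mathrm{KL}(\mathrm{law}(W_g)\|\mu_t)\le\kappa$ for all codes $g$ with root $t$.

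*Proof:* We first show that
$$\sum_k\sum_{j=0}^{J_k}2^{-j}a_{kj}\le2r^*,\qquad\sum_k2^{-J_k}\le3.\tag{7}$$
For $j\le J_k$ and $s\in[2^j,2^{j+1}]$, the $k$-th integrand of $\psi(r^*)$ is at least $a_{kj}/s^2$. Integrating and using $\psi(r^*)=r^*$ gives the first inequality.

The clients with $J_k=\lceil\log_2K\rceil$ contribute at most $1$ to the second sum. For any other client, the integrand equals $r^*/s^2$ for $s\ge2^{J_k+1}$, so its integral is at least $r^*2^{-J_k-1}$. These clients therefore contribute at most $2$.

For part 1, let $h_{kj}=g_{kj}-g_{k,j-1}$. By (5), $\|h_{kj}\|\le6\varepsilon_{kj}$. Since $\mathbb E_bW_g=\sum_kg_{kJ_k}$,
$$\|\mathbb E_bW_g-f\|^2\le\Big(\sum_k2\varepsilon_{kJ_k}\Big)^2\le128\,r^*\Big(\sum_k2^{-J_k}\Big)^2\le1152\,r^*.$$
The independence of the coins removes all cross terms from the variance:
$$\mathbb E_b\|W_g-\mathbb E_bW_g\|^2=\sum_k\sum_{j=1}^{J_k}(2^j-1)\|h_{kj}\|^2\le1152\sum_k\sum_{j=1}^{J_k}2^{-j}a_{kj}\le2304\,r^*.$$
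Since $|f|\le B$, projection cannot increase the distance to $f$. This proves part 1.

For part 2, let $I_{kj}$ be the set of values of $h_{kj}$ over all codes with root $t$. Each $g_{ki}$ lies within $6\varepsilon_{ki}$ of $g_{k,i-1}$, so Proposition 1 gives
$$\log|I_{kj}|\le2304\,n\sum_{i=1}^ja_{ki}.$$
To define $\mu_t$, use the formula for $W_g$ with root $t$ and the same distribution of coins, but draw each retained increment independently and uniformly from $I_{kj}$. Compare the two laws of the coins and the retained increments. By data processing and (7), the divergence is at most
$$\sum_k\sum_{j=1}^{J_k}2^{-j}\log|I_{kj}|\le4608\,n\sum_k\sum_{i=1}^{J_k}2^{-i}a_{ki}\le\kappa .\qquad∎$$

For $t\in\prod_kT_{k0}$, let $\mathcal H(t)$ be the set of $f\in\mathcal H$ that have a decomposition with $f_k\in\mathcal H_k$ and $\|f_k-t_k\|\le2\varepsilon_{k0}$ for all $k$. Choosing nearest net points at the levels $j\ge1$ shows that $\mathcal H(t)$ is exactly the set of witnesses of codes with root $t$. For a root $t$, define
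$$D(t)=\inf_{f\in\mathcal H(t)}n\|f-f^*\|^2,\qquad Z(\lambda)=\sum_{\text{roots }t}e^{-\lambda D(t)}.$$

***Proposition 3:*** For every $\lambda>0$, we have $Z(\lambda)\le e^{2304\,nr^*}Z(4\lambda)$.

*Proof:* Fix a decomposition $f^*=\sum_kf_k^*$. For $t_k\in T_{k0}$, the midpoint $(t_k+f_k^*)/2$ belongs to $\mathcal H_k$. Choose $\varphi_k(t_k)\in T_{k0}$ within $\varepsilon_{k0}$ of it, and let $\varphi$ act on roots coordinatewise.

Let $f=\sum_kf_k\in\mathcal H(t)$, with $\|f_k-t_k\|\le2\varepsilon_{k0}$. Then $(f+f^*)/2\in\mathcal H$, and
$$\Big\|\frac{f_k+f_k^*}2-\varphi_k(t_k)\Big\|\le\frac{\|f_k-t_k\|}2+\varepsilon_{k0}\le2\varepsilon_{k0}.$$
Hence $\varphi(t)$ is a root, and $D(\varphi(t))\le D(t)/4$.

If $\varphi_k(t_k)=u$, then $t_k$ lies within $2\varepsilon_{k0}$ of $2u-f_k^*$. By Proposition 1 and (2), every fiber of $\varphi$ has at most $\exp(2304\,n\sum_ka_{k0})\le\exp(2304\,nr^*)$ elements. Summing $e^{-\lambda D(t)}\le e^{-4\lambda D(\varphi(t))}$ over $t$ proves the claim. ∎

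### Proof of Theorem 1

***Lemma 1:*** For a fixed function $w$ with $|w|\le B$, put
$$e_i(w)=|y_i-w(\mathbf x_i)|^2-|\xi_i|^2,\qquad v_i(w)=\mathbb E|w(\mathbf x_i)-f^*(\mathbf x_i)|^2 .$$
Then $\mathbb Ee^{-\eta e_i(w)}\le1-\eta v_i(w)/2$ and $\mathbb Ee^{\eta e_i(w)}\le1+2\eta v_i(w)$.

*Proof:* Let $\Delta=w(\mathbf x_i)-f^*(\mathbf x_i)$ and $u=\eta|\Delta|^2\le1/2$. We have $e_i(w)=|\Delta|^2-2\langle\xi_i,\Delta\rangle$. By (A2) and $\eta\le1/8$, the two conditional expectations given $\mathbf x_i$ are at most $e^{-3u/4}$ and $e^{5u/4}$. On $[0,1/2]$ these are at most $1-u/2$ and $1+2u$, respectively. ∎

Note that $\sum_iv_i(w)=n\|w-f^*\|^2$. For a code $g$, put
$$E(g)=\widehat L(g)-\sum_i|\xi_i|^2=\sum_i\mathbb E_b\,e_i([W_g]),\qquad q(g)=n\,\mathbb E_b\|[W_g]-f^*\|^2 .$$
By Proposition 2, every witness $f$ of $g$ satisfies
$$\tfrac n2\|f-f^*\|^2-nV\le q(g)\le2n\|f-f^*\|^2+2nV.\tag{8}$$
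Define
$$A=\sum_t\exp\Big(-\eta E(\widehat g(t))+\frac{\eta n}8\|f_{\widehat g(t)}-f^*\|^2\Big),\qquad S=\sum_t\exp\big(-\eta E(\widehat g(t))\big).$$
Given the sample, the expectation of $\exp(\frac{\eta n}8\|\widehat f-f^*\|^2)$ equals $A/S$.

*The numerator.* Let
$$G_t=\mathbb E_{W\sim\mu_t}\exp\Big(-\eta\sum_ie_i([W])+\frac{\eta n}2\|[W]-f^*\|^2\Big).$$
Lemma 1 and independence give $\mathbb EG_t\le1$. By (6) and Proposition 2, all codes $g$ with root $t$ simultaneously satisfy
$$-\eta E(g)+\frac\eta2q(g)\le\kappa+\log G_t .$$
Apply this to $g=\widehat g(t)$, and use the left side of (8) together with $n\|f_g-f^*\|^2\ge D(t)$. The $t$-th term of $A$ is then at most $G_t\exp(\kappa+\eta nV/2-\eta D(t)/8)$. Thus
$$\mathbb EA\le e^{\kappa+\eta nV/2}Z(\eta/8).\tag{9}$$

*The denominator.* Let $g_t$ minimize $q$ among the codes with root $t$. It does not depend on the sample, and (8) gives $q(g_t)\le2D(t)+2nV$. By independence, Jensen's inequality for each $i$, and Lemma 1,
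$$\mathbb Ee^{\eta E(g_t)}\le\prod_i\big(1+2\eta\,\mathbb E_bv_i([W_{g_t}])\big)\le e^{2\eta q(g_t)}\le e^{8\eta D(t)+4\eta nV}.$$
Let $p_t=e^{-8\eta D(t)}/Z(8\eta)$. Since $E(\widehat g(t))\le E(g_t)$,
$$S\ge Z(8\eta)\sum_tp_t\,e^{8\eta D(t)-\eta E(g_t)}.$$
Jensen's inequality for $x\mapsto1/x$ now yields
$$\mathbb E[1/S]\le e^{4\eta nV}/Z(8\eta).\tag{10}$$

*Conclusion.* Three applications of Proposition 3 give $Z(\eta/8)\le e^{6912\,nr^*}Z(8\eta)$. Also $\frac92\eta nV\le1944\,nr^*$. By Jensen's inequality, the Cauchy–Schwarz inequality, (9) and (10),
$$\mathbb E\exp\Big(\frac{\eta n}{16}\|\widehat f-f^*\|^2\Big)\le\mathbb E\sqrt{A/S}\le\sqrt{\mathbb EA\;\mathbb E[1/S]}\le\exp\Big(\frac{9216+1944+6912}2\,nr^*\Big).$$
This proves (3). The other two statements follow from Jensen's and Markov's inequalities. ∎

### Proof of Theorem 2

We pass from transductive to inductive prediction by symmetry, as in [24].

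Let $\mathbf x_1,\dots,\mathbf x_n$ be the labeled inputs, $\mathbf x_{n+1},\dots,\mathbf x_{2n-1}$ the unlabeled inputs, and $\mathbf x_{2n}$ the query. Let $\widehat P$ be the empirical distribution of all $2n$ inputs. Take its support as the domain, and let $\mathcal H$ consist of the sums bounded by $B$ on this support. Then (A1) holds for $\widehat P$, and $f^*\in\mathcal H$ almost surely.

Run Algorithm 1 on the labeled samples with the marginals of $\widehat P$, choosing the nets and witnesses as functions of $\widehat P$ alone. Call the output $\widetilde f$, and predict $\widetilde f(\mathbf x_{2n})$. If $\mathcal H$ is empty, predict $0$.

Let the query be an independent draw from $P$, and condition on the unordered pairs $\{\mathbf x_i,\mathbf x_{n+i}\}$, $i\le n$. This fixes $\widehat P$. The labeled samples remain independent, each $\mathbf x_i$ is uniform on its pair, and (A2) still holds. The average of their input distributions is $\widehat P$. Theorem 1 therefore gives
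$$\mathbb E\|\widetilde f-f^*\|_{L_2(\widehat P)}^2\le cB^2r^*.$$
The function $\widetilde f$ depends symmetrically on $\mathbf x_{n+1},\dots,\mathbf x_{2n}$. Hence
$$\mathbb E|(\widetilde f-f^*)(\mathbf x_{2n})|^2=\frac1n\sum_{i>n}\mathbb E|(\widetilde f-f^*)(\mathbf x_i)|^2\le2cB^2r^*.\qquad∎$$

### Proof of Theorem 3

Throughout, $\mathcal H$ consists of the sums bounded by $1$.

Suppose first that $nr^*<1$. Let $\mathcal X$ be one point, and let $\mathcal H_k$ consist of the constants of absolute value at most $\sqrt{\rho_k(n)}$. The zero estimator and the sample mean give
$$R_m\le\min\{\rho_k(n),1/m\}\le\rho_k(m),$$
by (4) and monotonicity. By (2), $\mathcal H$ contains $\pm\sqrt{r^*}/2$. The divergence between the two sample distributions is $nr^*/2<1/2$, so every test has average error at least $1/4$. The minimax risk is thus at least $r^*/16$.

Now suppose that $nr^*\ge1$, and put $N=n\min\{r^*,1\}\ge1$.

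*Step 1: Selecting scales.* For $j\ge0$, let $A_{kj}=\min\{na_{kj},N\}$ and $u_{kj}=2^{-j}A_{kj}$. The integrands in (1) are nonincreasing in $s$, so
$$\sum_{k,j}u_{kj}\ge n\psi(N/n)\ge N .$$
Call $j$ a *peak* of client $k$ if $u_{ki}\le2^{|i-j|/2}u_{kj}$ for all $i\ge0$.

Given $i$, choose $j$ to maximize $2^{-|i-j|/2}u_{kj}$. A maximizer exists because $u_{kj}\le N2^{-j}$. By the triangle inequality, this $j$ is a peak, and $u_{ki}\le2^{-|i-j|/2}u_{kj}$. Since $\sum_{l\in\mathbb Z}2^{-|l|/2}<6$, the sum of $u_{kj}$ over all clients and their peaks is at least $N/6$.

For two peaks $j<l$ of the same client, the definition gives
$$A_{kj}\le2^{-(l-j)/2}A_{kl},\qquad4^{-l}A_{kl}\le2^{-(l-j)/2}\,4^{-j}A_{kj}.\tag{11}$$
Since $A_{kl}\le N$, there are finitely many peaks. Moreover, (4) implies $A_{k,j+1}\ge\min\{4A_{kj},1\}$, whereas a peak has $A_{k,j+1}\le2^{3/2}A_{kj}$. Hence $A_{kj}>1/3$ at every peak.

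To each peak attach a *piece* with weight $2^{-j}$ and dimension $D_{kj}$, the largest power of two not exceeding $\max\{A_{kj},1\}$. Then
$$A_{kj}/2\le D_{kj}\le\min\{3A_{kj},N\},\qquad\sum_{\text{pieces}}2^{-j}D_{kj}\ge N/12 .$$

*Step 2: Aligning pieces.* For each dimension, greedily divide the pieces of that dimension into groups of total weight in $[1/48,2]$, leaving a remainder of weight less than $1/48$. The distinct dimensions sum to at most $2N$, so the remainders contribute at most $N/24$ to the last sum.

Write $D_G$ for the common dimension of the pieces in a group $G$. It follows that $\sum_GD_G\ge N/48$. Since $D_G\le N$, we can retain a family of groups whose total dimension $D=\sum_GD_G$ lies in $[N/48,2N]$.

Choose $L$ with $2N\le2^L<4N$. Let $x$ be uniform on $\{-1,1\}^L$, and let every client observe $x$. For a retained group with $D_G=2^a$, we choose $S_G\subseteq\{a+1,\dots,L\}$ and put
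$$V_G=\Big\{\theta(x_1,\dots,x_a)\prod_{l\in S_G}x_l\ :\ \theta:\{-1,1\}^a\to\mathbb R\Big\}.$$
These spaces can be made mutually orthogonal. Indeed, $\sum_GD_G2^{-L}\le1$, so Kraft's inequality provides prefix-free binary words of lengths $L-\log_2D_G$. Let the word of $G$ record which of $L,L-1,\dots,a+1$ belong to $S_G$. Then the spaces $V_G$ are spanned by disjoint sets of Walsh characters.

For a piece $(k,j)$ in a retained group $G$, let
$$F_{kj}=\big\{f\in V_G:\ \|f\|_\infty\le2^{-j}\sqrt{D_{kj}/n}\big\}.$$
For all other pieces, let $F_{kj}=\{0\}$. Set $\mathcal H_k=\sum_jF_{kj}$. These classes are compact and convex.

*Step 3: The stand-alone risks.* By the second part of (11), the pieces of client $k$ from a peak $j$ onward sum to functions with squared supremum norm at most
$$\frac3{(1-2^{-1/4})^2}\cdot\frac{4^{-j}A_{kj}}n\le120\min\{\rho_k(4^jn),1\}.$$
In particular, $\|f\|_\infty^2\le120$ on $\mathcal H_k$.

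Fix $m$ and $Q$. By the first part of (11), the pieces with $4^jn\le m$ span a space of dimension at most $11\,m\rho_k(m)$. By the last display, every $f\in\mathcal H_k$ is within squared distance $120\rho_k(m)$ of this space.

Take an $L_2(Q)$-orthonormal basis $(\phi_l)$ of the space, and estimate the $l$-th coefficient by the sample mean of $y\phi_l(x)$. Each estimate is unbiased and has variance at most $121/m$. The risk is at most $(121\cdot11+120)\rho_k(m)\le1500\rho_k(m)$. This proves part 1.

*Step 4: The federated risk.* The $D$ functions
$$\sqrt{D_G}\;\mathbf 1\{(x_1,\dots,x_a)=v\}\prod_{l\in S_G}x_l,$$
indexed by the retained groups $G$ and by $v\in\{-1,1\}^a$, are orthonormal under $P$. Let $f_\theta$ be their combination with coefficients $\theta\in\mathbb R^D$. Every group has weight at least $1/48$, so $f_\theta\in\mathcal H$ for all $\theta$ in
$$\Theta=\{\theta:\ 48\sqrt n\,\|\theta\|_\infty\le1,\ \|f_\theta\|_\infty\le1\}.$$
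Stack these linear constraints into a matrix $\Gamma$, so that $\Theta=\{\theta:\|\Gamma\theta\|_\infty\le1\}$. Orthonormality gives $\Gamma^T\Gamma=(48^2n+2^L)I$, and $48^2n+2^L\le49^2n$.

Vaaler's theorem [25] states that the intersection of a cube $[-1,1]^p$ with any $D$-dimensional linear subspace has $D$-dimensional volume at least $2^D$. Applied to the range of $\Gamma$, it gives
$$\operatorname{vol}(\Theta)\ge\Big(\frac2{49\sqrt n}\Big)^D.$$

Draw $\theta$ uniformly from $\Theta$. Its mutual information with the sample is at most $n\,\mathbb E|\theta|^2/2\le D/2$. Projecting any estimator $\widehat f$ onto the span of the $D$ functions gives coefficients $\widehat\theta$ with $|\widehat\theta-\theta|\le\|\widehat f-f_\theta\|$. By the maximum entropy inequality,
$$\log\operatorname{vol}(\Theta)-\frac D2\le h(\theta\mid\text{sample})\le h(\theta-\widehat\theta)\le\frac D2\log\frac{2\pi e\,\mathbb E|\widehat\theta-\theta|^2}D .$$
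Therefore
$$\mathbb E\|\widehat f-f_\theta\|^2\ge\frac{2D}{\pi e^2\,49^2\,n}.$$
Since $D/n\ge\min\{r^*,1\}/48$, part 2 follows. ∎

### Proofs of Corollary 1 and Remarks 1 and 2

*Corollary 1.* For $\beta>1/2$, (1) and (2) give $Kn^{-\beta}\le r^*\le Kn^{-\beta}/(2\beta-1)$.

For $\beta\le1/2$, write $r^*=S^{2-2\beta}n^{-\beta}$ with $S\ge1$. The fixed-point equation becomes
$$S^{2-2\beta}=K\Big(\int_1^Ss^{-2\beta}ds+S^{1-2\beta}\Big).$$
If $\beta<1/2$, this gives $K\le S\le K(2-2\beta)/(1-2\beta)$. If $\beta=1/2$, it reads $S=K\log(eS)$. Since $S/\log(eS)$ is increasing on $[1,\infty)$, we get $K\log(eK)\le S\le2K\log(eK)$. ∎

*Remark 1.* Run the algorithm with all $J_k=0$. The differences $f_k-g_{k0}$ are orthogonal, so Proposition 2 holds with $V=128\sum_k\rho_k(n)$ and $\kappa=0$. The proof of Proposition 3 already gives the exponent $2304\,n\sum_k\rho_k(n)$. The rest of the proof of Theorem 1 is unchanged. ∎

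*Remark 2.* Convexity is used only in Proposition 3. Replace that proposition by the bounds $Z(\eta/8)\le\prod_k|T_{k0}|$ and $Z(8\eta)\ge1$. The second holds because $f^*\in\mathcal H(t)$ for some root $t$.

For the polynomial case, let $m_i=\lceil n/4^i\rceil$, and let $M_i$ be the packing number of $\mathcal H_k$ at distance $(32m_i^{-\beta})^{1/2}$. Consecutive distances differ by a factor of at most $2$, so Proposition 1 gives $\log M_i\le\log M_{i+1}+2304\,m_i^{1-\beta}$. Once $m_i=1$, the diameter assumption gives $M_i=1$. Summing over $i$ yields $\log|T_{k0}|=\mathcal O_\beta(n^{1-\beta})$. ∎
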